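# Lower Bounds for Stochastic Average Precision Maximization with Exact Ranks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Huang and Huang use recursive momentum to reach an $\epsilon$-stationary point of a surrogate for average precision (AP) in $O(\epsilon^{-3})$ iterations. We show that this rate does not survive the removal of the surrogate. We rank each of finitely many positive examples exactly against a population that can be sampled. We assume Lipschitz and smooth scores, bounded score densities, and ranks that are smooth in the model parameter at every threshold. In unrestricted dimension, the optimal number of black-box score and gradient queries is then $\Theta(\epsilon^{-6})$ for randomized algorithms that retain $O(\epsilon^{-2})$ examples for re-evaluation. This class contains recursive momentum, and stochastic gradient descent already attains the rate. With unlimited retention, $\Omega(\epsilon^{-5})$ queries are still needed, and no fixed number of bounded derivatives of the densities restores the exponent 3. For step-like surrogates of width $\tau$ with $\epsilon^2\le\tau\le c/\log(1/\epsilon)$, algorithms that retain $O(\epsilon^{-2})$ examples need $\Omega(\tau^{-3/2}\epsilon^{-3})$ queries.**

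***Index Terms*—average precision, variance reduction, oracle complexity, zero-one loss**

## I. Introduction

Average precision is a standard measure of performance on imbalanced data. For positive examples $x_1,\dots,x_m$ it is

$$\mathrm{AP}=\frac1m\sum_{i=1}^m\frac{\mathrm r^+(x_i)}{\mathrm r(x_i)},\tag{1}$$

where $\mathrm r^+$ and $\mathrm r$ are the ranks of a score among the positives and among all examples. Ranks are sums of indicators, so stochastic methods replace each indicator by a smooth loss. For the resulting objective, Wu, Huang and Huang [1] proposed the variance-reduced method ROAP, with iteration complexity $O(\epsilon^{-3})$.

The exponent 3 is optimal for smooth stochastic problems in general [15]. The natural improvement of [1] is therefore to obtain the same rate for the ranks themselves. Imbalanced data make this plausible. There are few positives and a very large collection to rank them against, and in the population limit a rank is a probability, which is often smooth in the model parameter. The scores, the ranks and the objective are then all smooth, although the indicators are not.

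We prove that this improvement is impossible. Our results concern a fixed finite set of positives, a sampled population, black-box queries and unrestricted dimension. They assume Lipschitz and smooth scores, bounded score densities and smooth ranks (Assumptions 1 and 2).

- **A tight bound.** An algorithm that retains $O(\epsilon^{-2})$ examples for re-evaluation needs $\Omega(\epsilon^{-6})$ queries, even if it remembers every answer. Stochastic gradient descent on a narrow ramp needs $O(\epsilon^{-6})$. Variance reduction thus gives no gain in the worst case.
- **More storage and more regularity.** Unlimited retention still requires $\Omega(\epsilon^{-5})$ queries. If the densities have $r-1\ge1$ bounded derivatives, it requires $\epsilon^{-3-1/(r-1)}$ queries up to logarithms.
- **The cost of a sharp surrogate.** For a step-like surrogate of width $\tau\in[\epsilon^2,c/\log(1/\epsilon)]$ and $O(\epsilon^{-2})$ retained examples, $\Omega(\tau^{-3/2}\epsilon^{-3})$ queries are needed.

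## II. Related Work

### A. AUPRC Optimization

SOAP [2], MOAP [3] and ROAP [1] optimize surrogates of (1). ROAP uses the STORM estimator [6], which, like SPIDER [7], evaluates a new example at two consecutive iterates. MSVR [4], [5] treats general coupled compositional objectives and has an $O(m\epsilon^{-3})$ guarantee. The $\epsilon^{-3}$ analyses require the sampled inner functions to be smooth, at least in mean square.

### B. Direct Optimization of Indicator Objectives

Direct loss minimization [9], [10] expresses the gradient of an expected discontinuous loss as a limit. Ghanbari and Scheinberg [11] exploit the smoothness of expected error and AUC for linear classifiers under Gaussian models. Smoothing an indicator with a shrinking bandwidth is classical [12]. Our upper bound combines that device with the biased stochastic gradient method of Hu et al. [8]. We include it to establish tightness. Our contribution is the lower bounds.

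### C. Lower Bounds

Carmon et al. [14] use chains of hidden stages to prove lower bounds for stationarity. Arjevani et al. [15] prove $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Peng, Tang and Jia [16] settle individually smooth finite sums by making each query reveal little about a hidden sign vector. The lower bounds in [8] concern an abstract biased gradient oracle, whereas our oracle returns the exact scores and gradients of individual examples.

We borrow the chain and the smooth selection of an active stage from [14], [15], and hidden sign vectors with flat gates from [16]. Hiding information in a narrow perturbation of a density is standard in nonparametric statistics [13]. Our construction forces a new estimation problem of this kind at every stage while keeping every score and every rank smooth. We know of no earlier lower bound above $\epsilon^{-3}$ for indicator objectives with individually Lipschitz and smooth scores.

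**TABLE I:** Dependence on $\epsilon$. The surrogate rows give reported iteration counts, and the other rows count queries. Here $M$ is the number of retained examples, $r$ is the regularity in Assumption 2, and $\tilde\Omega$ hides logarithms.

| Setting | Lower bound, $M=O(\epsilon^{-2})$ | Lower bound, any $M$ | Upper bound |
|---|---|---|---|
| Surrogate, SOAP [2] | | | $O(\epsilon^{-5})$ |
| Surrogate, MOAP [3] | | | $O(\epsilon^{-4})$ |
| Surrogate, ROAP [1] | | | $O(\epsilon^{-3})$ |
| Exact, $r=1$ | $\Omega(\epsilon^{-6})$ | $\Omega(\epsilon^{-5})$ | $O(\epsilon^{-6})$ |
| Exact, $r=2$ | $\tilde\Omega(\epsilon^{-9/2})$ | $\tilde\Omega(\epsilon^{-4})$ | $O(\epsilon^{-5})$ |
| Exact, $r\ge3$ | $\tilde\Omega(\epsilon^{-3-3/(2r-2)})$ | $\tilde\Omega(\epsilon^{-3-1/(r-1)})$ | $O(\epsilon^{-5})$ |

## III. The Proposed Construction

**Notation:** Norms are Euclidean or operator norms, and $\nabla$ acts on the model parameter $w\in\mathbb R^d$. We write $a_+=\max\{a,0\}$. The relation $\lesssim$ hides constants that may depend only on the fixed quantities $K,r,C,\pi_\pm$ introduced below.

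### A. Preliminaries

Let $P_+$ and $P_-$ be the two class distributions, with fixed priors $\pi_+,\pi_->0$. Let $h_w(x)$ be the score of $x$. For given positives $x_1,\dots,x_m$, define

$$R_i^\pm(t,w)=\Pr_{x\sim P_\pm}\big[h_w(x)-h_w(x_i)>t\big],\qquad g_i(w)=\big(R_i^+(0,w),R_i^-(0,w)\big).$$

The negative of (1), with population ranks, is

$$\Phi(w)=\frac1m\sum_{i=1}^m f(g_i(w)),\qquad f(g^+,g^-)=-\frac{C+\pi_+g^+}{C+\pi_+g^++\pi_-g^-}.\tag{2}$$

The fixed constant $C>0$ is the weight with which $x_i$ counts itself. As in [1], it keeps the denominator away from zero. The goal is an output $\hat w$ with $\mathbb E\|\nabla\Phi(\hat w)\|\le\epsilon$.

A *step-like surrogate* is a continuous nondecreasing function $\ell$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. We write $\Phi_\tau$ for (2) with $R_i^\pm(0,w)$ replaced by

$$\mathbb E_{x\sim P_\pm}\,\ell\Big(\frac{h_w(x)-h_w(x_i)}\tau\Big)=\int_{-1}^1R_i^\pm(\tau a,w)\,d\ell(a).\tag{3}$$

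A *query* selects a point $w$ and an example $x$, and returns $h_w(x)$ and $\nabla h_w(x)$. The example can be one of the $x_i$, a new draw from a chosen class, or a retained earlier draw. Examples are observed only through queries.

An *$M$-buffer algorithm* retains at most $M\in\{0,1,\dots,\infty\}$ earlier draws at any time. It may be randomized, may choose what to retain adaptively, and has unlimited memory for answers and unlimited computation. Evaluating each new example at two iterates needs only $M=1$. Tables of past estimates, such as those of ROAP, do not count toward $M$.

### B. The Hard Instance

The instance has $T$ stages, each with a hidden vector of $D$ signs. The parameter consists of a *probe* $u$, shared by all stages, and separate *memory blocks* for each stage. The gradient in $u$ is small only when $u$ encodes the signs of the active stage. Such a probe creates a gradient in that stage's memory, and removing this gradient activates the next stage.

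Information about the signs appears only in a score window of width about $p$. In the main case $p\asymp\epsilon^2$ and $D\asymp T\asymp\epsilon^{-2}$. A new example then reveals at most one sign of the active stage, with probability $O(p)$. This leads to $TD/p\asymp\epsilon^{-6}$ queries.

**Parameters.** Fix an integer $r\ge1$. For $\eta,p>0$ and an integer $D$, put $L_0=p\sqrt D$ and $\rho=\eta\sqrt D$. Call $(\eta,p,D)$ *admissible* if $\eta$ is below a sufficiently small absolute constant and

$$\eta\le L_0\le\sqrt p,\qquad \rho\le p^{r-1},\qquad D\ge10^4\ln(1/\eta).\tag{4}$$

In particular, $\eta^2\le p\le1/D\le1/4$ and $\rho\le1$. Let $L_j=2^jL_0$. Let $J\ge0$ be the least integer with

$$L_J^2\ge\min\{1/4,\ p(1+3600M\eta^2)\},$$

and put $L=L_J$. Then

$$p\le L^2\le\min\{1,\ 4p(1+3600M\eta^2)\}.\tag{5}$$

Set $T=\lfloor1/(6\Gamma\eta L)\rfloor$. The absolute constants $\Gamma\ge1$ and $\delta,\gamma\in(0,1/10]$ are fixed in the Appendix.

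We also fix the following $C^\infty$ functions on $\mathbb R$:

- a nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, together with $\theta(a)=\chi(a)-\chi(-a)$;
- a function $b$ supported in $[-3,3]$, with $|b'|\le1/2$ everywhere and $b'=1/2$ on $[-1,1]$;
- a probability density $\kappa$ supported in $[-1,1]$;
- an even, compactly supported probability density $\nu$ that equals a constant $\nu_0\in(0,1/20]$ on $[-10,10]$.

Write $w=(u,(v_{k,j}))$, where $u,v_{k,j}\in\mathbb R^D$, $1\le k\le T$ and $0\le j\le J$. In the construction, $i$ indexes the $D$ coordinates. The *secret* of stage $k$ consists of signs $s_{k,i}\in\{\pm1\}$ and phases $\varphi_{k,j,i}\in\{0,\pi/2,\pi,3\pi/2\}$.

**Memory.** Let $\zeta_{k,j,i}=\cos(\sqrt D\,v_{k,j,i}/L_j-\varphi_{k,j,i})$, and define

$$a_{k,j}=\frac1D\sum_i\zeta_{k,j,i},\qquad c^\pm_{k,j}=\frac1D\sum_i(\pm\zeta_{k,j,i})_+^4,\qquad G^\pm_{k,j}=\chi(20c^\pm_{k,j}-6).$$

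With $j'=\min\{j+1,J\}$, put

$$W_k=\sum_{j=0}^JL_{j'}\Big[G^+_{k,j}(1+a_{k,j'})-G^-_{k,j}(1-a_{k,j'})\Big].$$

Two gates are used because the objective is bounded, so easy maxima and saddles must be excluded along with easy minima. The active stage is selected by

$$\omega_k=\chi(8-20c^+_{k,J})\,\chi(8-20c^-_{k,J}),\qquad\lambda_k=\chi(2\omega_k-1)\,\chi\Big(1-3\sum_{l<k}\omega_l\Big).$$

The value $\omega_k=1$ marks an unfinished stage. On the support of $\lambda_k$ we have $\omega_k\ge1/2$ and $\sum_{l<k}\omega_l\le1/3$. The closed supports of the $\lambda_k$ are therefore disjoint.

**Probe.** Define

$$e_{k,i}=\theta\Big(\frac{\sin u_i}p\Big)-s_{k,i}\,b'\Big(\frac{\sin u_i}p\Big)\cos u_i,\qquad Q_k=\frac1D\sum_ie_{k,i}^2,\qquad Y_k=\chi(2-20Q_k),$$

$$Z=\frac\rho D\sum_i\int_0^{u_i}\theta\Big(\frac{\sin a}p\Big)da,\qquad U=\delta L_0\sum_k\lambda_kY_ka_{k,0},\qquad A=Z+\eta U+\eta\Gamma\sum_kW_k.$$

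**Examples.** The given positives $x_1,\dots,x_m$ have score 0. A draw from $P_+$ has a score $z\sim\nu$ that does not depend on $w$. A draw from $P_-$ has $z\sim\nu$ and, independently, one of two equally likely types.

An example of type 0 has score

$$h_w=z+\gamma A(w)+\frac1D\sum_i\sin u_i.\tag{6}$$

An example of type 1 has an independent uniform coordinate $i$ and score

$$h_w=z-\sin u_i+L^2\sum_k\lambda_k(w)\sigma_k.\tag{7}$$

Given $(z,i)$, the variables $\sigma_k\in[-1,1]$ are independent, with densities

$$\frac12+\gamma\rho\,s_{k,i}\,\frac p{L^2}\,\frac{\partial}{\partial\sigma}\Big[b\Big(\frac{z+L^2\sigma}p\Big)\kappa(\sigma)\Big].\tag{8}$$

All the given positives have the same rank function against $P_-$. We denote it by $S(t,w)$.

### C. A Matching Algorithm

Algorithm 1 estimates the gradient of a rank from the examples whose scores lie within $\tau$ of the threshold. It retains no examples.

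**Algorithm 1** Stochastic gradient descent with a narrow ramp

1. **Input:** a point $w_1$, a width $\tau$ and a step size $\beta$. Set $B=\lceil1/\tau\rceil$ and $I=\lceil\beta^{-2}\rceil$.
2. **For** $n=1,\dots,I$:
   - Draw $i$ uniformly from $\{1,\dots,m\}$. Write $\Delta(x)=h_w(x)-h_w(x_i)$, evaluated at $w=w_n$.
   - For each class, let $\hat g^\pm$ be the mean of $\mathbf 1\{\Delta>0\}$ over $B$ new examples.
   - For each class, let $\hat q^\pm$ be the mean of $\mathbf 1\{|\Delta|<\tau\}\nabla\Delta/(2\tau)$ over $B$ further new examples.
   - Set $w_{n+1}=w_n-\beta\big[\partial_1f(\hat g)\hat q^++\partial_2f(\hat g)\hat q^-\big]$.
3. **Output:** a uniformly random member of $w_1,\dots,w_I$.

### D. Complexity Analysis

**Assumption 1:** For every $x$, both $h_w(x)$ and $\nabla h_w(x)$ are $K$-Lipschitz in $w$.

**Assumption 2 (order $r$):** For each given positive and each class:

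(i) for every $t$, the function $R_i^\pm(t,\cdot)$ has a $K$-Lipschitz gradient;

(ii) for every $w$, the score has a density bounded by $K$, and the derivatives of this density of orders $1,\dots,r-1$ exist and are bounded by $K$.

**Remark 1:** Assumption 2 makes each $g_i$, and hence $\Phi$, Lipschitz and smooth. These are the properties that [1, Lemma 1] records for the surrogate. Both assumptions hold, for example, when scores are Lipschitz smooth functions plus independent logistic noise.

The following lemmas concern the instance of Section III-B with admissible parameters.

**Lemma 1:** There is a constant $K_r$, depending only on $r$, such that Assumptions 1 and 2 hold with $K=K_r$ for all secrets.

**Lemma 2:** There are absolute constants $c_1,c_2\in(0,1)$ such that, whenever $\omega_T(w)=1$,

$$\|\nabla S(0,w)\|\ge2c_1\eta,\qquad\|\nabla S(t,w)-\nabla S(0,w)\|\le c_1\eta\quad\text{for }|t|\le c_2p.$$

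**Lemma 3:** Let $N_1=\lfloor1/(7200p\eta^2)\rfloor$. For every $M$-buffer algorithm with fewer than $TN_1$ queries, there are secrets for which $\Pr[\omega_T(\hat w)=1]\ge1/2$.

To state the results, put

$$\mathcal N(\epsilon,p,M)=\frac1{p\,\epsilon^3}\max\Big\{1,\ \frac1{\sqrt{p\,(1+M\epsilon^2)}}\Big\}.$$

**Theorem 1:** Fix $r\ge1$, $K\ge K_r$, $C$ and $\pi_\pm$. Let $p_1=\epsilon^2$, and let $p_r=(\epsilon\sqrt{\ln(1/\epsilon)})^{1/(r-1)}$ for $r\ge2$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$, all $m\ge1$ and all $M$. For every $M$-buffer algorithm with at most $c\,\mathcal N(\epsilon,p_r,M)$ queries, some instance of dimension $\mathrm{poly}(1/\epsilon)$ satisfies Assumptions 1 and 2 and has $\mathbb E\|\nabla\Phi(\hat w)\|>\epsilon$.

For $r=1$, the bound has order $\epsilon^{-6}$ when $M\le\epsilon^{-2}$, order $\epsilon^{-7}M^{-1/2}$ when $\epsilon^{-2}\le M\le\epsilon^{-4}$, and order $\epsilon^{-5}$ for larger $M$.

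**Theorem 2:** Suppose that Assumptions 1 and 2 hold, and let $r'=\min\{r,2\}$. Set $\beta=c\epsilon^2$ and $\tau=\beta^{1/r'}$, where $c>0$ is sufficiently small and $\epsilon\in(0,1)$. Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat w)\|\le\epsilon$ with $O(\epsilon^{-4-2/r'})$ queries, independently of $m$ and $d$. Hence the optimal query complexity is $\Theta(\epsilon^{-6})$ when $r=1$, $K\ge K_1$ and $M=O(\epsilon^{-2})$.

**Theorem 3:** Fix $K\ge K_1$, $C$ and $\pi_\pm$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$, all $m$ and $M$, every step-like surrogate, and $\epsilon^2\le\tau\le c/\ln(1/\epsilon)$. For every $M$-buffer algorithm with at most $c\,\mathcal N(\epsilon,\tau,M)$ queries, some instance satisfies Assumptions 1 and 2 with $r=1$ and has $\mathbb E\|\nabla\Phi_\tau(\hat w)\|>\epsilon$.

**Remark 2:** When $\ell$ is smooth, the pairwise losses in Theorem 3 are Lipschitz and smooth, as [1] requires. For a constant buffer, any dimension-free query bound $a(\tau)\epsilon^{-3}$ that holds for all $\epsilon\in(0,1)$ must therefore have $a(\tau)=\Omega(\tau^{-3/2})$ as $\tau\to0$. The squared hinge is not step-like and is not covered by this theorem.

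**Remark 3:** The proofs use only that $f$ is smooth on $[0,1]^2$ and that $\partial_2f\ne0$ when $g^+\in[1/4,3/4]$. The theorems therefore also hold for the population zero-one loss and the $F_1$ score at a fixed threshold.

## IV. Conclusion

With exact population ranks, Lipschitz and smooth scores, smooth ranks and bounded densities, the dimension-free complexity of AP stationarity is $\Theta(\epsilon^{-6})$ for algorithms that retain $O(\epsilon^{-2})$ examples. Neither unlimited retention nor any fixed order of density smoothness recovers $\epsilon^{-3}$.

The bounds match only for $r=1$ and $M=O(\epsilon^{-2})$. The other gaps in Table I remain open. The results concern a fixed, worst-case set of positives, and do not address objectives that also average the threshold over a continuous distribution.

## Appendix

### A. Proof of Theorem 1

Say that a function has *scale $a$* if its value, gradient and Hessian are $O(1)$, $O(1/a)$ and $O(1/a^2)$, with absolute constants. This property is preserved by products of boundedly many factors, by composition with fixed smooth functions, and by decreasing $a$. We use two elementary facts.

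**(F1)** If $\xi_1,\dots,\xi_D:\mathbb R\to\mathbb R$ have scale $a$, then $D^{-1}\sum_i\xi_i(u_i)$ has scale $a\sqrt D$. Indeed, its partial derivatives are $O(1/(aD))$, and its Hessian is diagonal with entries $O(1/(a^2D))$.

**(F2)** If $\xi\ge0$ has a $\Lambda$-Lipschitz gradient on $\mathbb R^d$, then $\|\nabla\xi\|^2\le2\Lambda\xi$. This follows by evaluating $\xi$ at $w-\nabla\xi(w)/\Lambda$.

#### Proof of Lemma 1

*Step 1: the scores.* By (F1), the functions $a_{k,j}$, $c^\pm_{k,j}$ and $G^\pm_{k,j}$ have scale $L_j$. Likewise $\omega_k$ has scale $L$, and $Q_k$ and $Y_k$ have scale $L_0$.

The sum $\sum_{l<k}\omega_l$ is nonnegative and has a block-diagonal Hessian of norm $O(L^{-2})$. By (F2), its gradient is $O(1/L)$ on the support of $\lambda_k$. Thus $\lambda_k$ has scale $L$, uniformly in $k$ and $T$. The supports are disjoint and $L\le1$, so the scores (7) have bounded gradients and Hessians.

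For the same reason, $U/(\delta L_0)$ has scale $L_0$. The integrand in $Z$ is bounded by 1, and changes sign under a shift by $\pi$. Hence

$$|Z|\le\pi,\qquad\|\nabla Z\|\le\eta,\qquad\|\nabla^2Z\|\lesssim\frac{\rho}{pD}=\frac\eta{L_0}\le1.$$

We have $|W_k|\le6L$. The gradient of $W_k$ in each block is $O(1)$, and its Hessian is block tridiagonal with blocks of norm $O(1/L_0)$. Therefore $\eta\sum_kW_k$ has a bounded Hessian, and its squared gradient norm is at most a constant times

$$\eta^2T(J+1)\le\frac{\eta(J+1)}L\le(J+1)2^{-J}\le1.$$

It follows that $|A|\le6$ and that the scores (6) have bounded gradients and Hessians. This proves Assumption 1.

*Step 2: the rank function.* Put $\mathcal B(z,\sigma)=b((z+L^2\sigma)/p)\kappa(\sigma)$. Then

$$\frac p{L^2}\,\partial_\sigma\mathcal B=b'\kappa+\frac p{L^2}\,b\kappa'$$

is bounded by an absolute constant, by (5). Fix $\gamma$ so that the perturbation in (8) has absolute value at most $\rho/2$. It integrates to zero, so (8) is a density. It vanishes unless $|z+L^2\sigma|\le3p$, which forces $|z|\le4L^2\le4$. In that range $\nu(z)=\nu_0$.

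For $a\in\mathbb R$ and $\lambda\in[0,1]$, the function $\sigma\mapsto\int_{a-L^2\lambda\sigma}^\infty\mathcal B(z,\sigma)\,dz$ vanishes at $\sigma=\pm1$. Integrating its derivative gives

$$\iint_{z+L^2\lambda\sigma>a}\partial_\sigma\mathcal B\,dz\,d\sigma=-L^2\lambda\int b\Big(\frac{a+(1-\lambda)L^2\sigma}p\Big)\kappa(\sigma)\,d\sigma.\tag{9}$$

Define $\Psi(a,\mu)=\int b(a+\mu\sigma)\kappa(\sigma)\,d\sigma$ and $\mu_k=(1-\lambda_k)L^2/p$, and set

$$V(t,w)=\frac{\rho p}D\sum_k\lambda_k\sum_is_{k,i}\,\Psi\Big(\frac{t+\sin u_i}p,\mu_k\Big).$$

Let $H(t)=\int_t^\infty\nu$ and $\lambda=\sum_k\lambda_k$. At most one $\lambda_k$ is nonzero at any point, so (9) yields

$$\begin{aligned}S(t,w)={}&\frac12H\Big(t-\gamma A-\frac1D\sum_i\sin u_i\Big)\\&+\frac1{4D}\sum_i\int_{-1}^1H(t+\sin u_i-L^2\lambda\sigma)\,d\sigma-\frac{\gamma\nu_0}2V(t,w).\end{aligned}\tag{10}$$

On $[-10,10]$ we have $H(t)=1/2-\nu_0t$. Consequently

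$$S(t,w)=\frac12-\nu_0t+\frac{\gamma\nu_0}2\big(A(w)-V(t,w)\big)\qquad\text{for }|t|\le1.\tag{11}$$

*Step 3: regularity of the rank.* By Step 1, the first two terms of (10) have bounded Hessians in $w$. Their derivatives in $t$ of each fixed order are also bounded. It remains to treat $V$.

Each partial derivative of $\Psi$ of positive order has the form $\int b^{(n)}(a+\mu\sigma)\sigma^l\kappa(\sigma)\,d\sigma$ with $n\ge1$. It is bounded, and one integration by parts shows that it is $O(1/\mu)$. It is therefore $O(1/(1+\mu))$ for $\mu\ge0$. By (4) and (F2),

$$\|\nabla^2\mu_k\|\lesssim1/p\le L_0^{-2},\qquad\|\nabla\mu_k\|^2\lesssim\mu_kL_0^{-2}.$$

For $n\in\{0,1\}$ and fixed $t$, consider

$$\frac1D\sum_is_{k,i}\,(\partial_a^n\Psi)\Big(\frac{t+\sin u_i}p,\mu_k(w)\Big).$$

This function has scale $L_0$. Its derivatives in $u$ are covered by (F1). Its remaining derivatives are covered by the chain rule, since $\sqrt\mu/(1+\mu)$ and $\mu/(1+\mu)$ are bounded.

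Now use $\rho p=\eta L_0$ and the disjointness of the supports. With absolute constants,

$$\|\nabla V\|\lesssim\eta,\qquad\|\nabla^2V\|\lesssim\eta/L_0\le1,\qquad\|\nabla\partial_tV\|\lesssim\eta/p.\tag{12}$$

Finally, $|\partial_t^nV|\lesssim\rho p^{1-n}\le1$ for $1\le n\le r$, by (4). Thus $S$ satisfies Assumption 2. So does the rank function against $P_+$, which is $H(t)$. ∎

#### Proof of Lemma 2

Let

$$F=\frac{A-V(0,\cdot)}\eta=\frac{Z-V(0,\cdot)}\eta+U+\Gamma\sum_kW_k.$$

Fix $\delta\le1/10$ so that $\|\nabla U\|\le1/10$. Then fix $\Gamma$ so that

$$0.3\,\Gamma\ge1+\|\nabla U\|+\|\nabla V\|/\eta$$

everywhere. These choices are not circular, because the bounds on $U$ and $V$ do not depend on $T$ or $\Gamma$. We show that $\|\nabla F(w)\|\ge0.3\delta$ whenever $\omega_T(w)=1$.

Regard $W_k$ as a function of the variables $\zeta$. The factors $G^+$ and $1+a$ are nonnegative and nondecreasing in each variable. The factors $G^-$ and $1-a$ are nonnegative and nonincreasing. Every summand of $W_k$ is therefore nondecreasing, and

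$$\frac{\partial W_k}{\partial\zeta_{k,j',i}}\ge\frac{L_{j'}}D\big(G^+_{k,j}+G^-_{k,j}\big).\tag{13}$$

Call block $(k,j)$ *incomplete* if both $c^\pm_{k,j}<0.4$. In such a block the mean of $\zeta^4$ is below $0.8$. Since $1-\zeta^4\le2(1-\zeta^2)$, the mean of $1-\zeta^2$ exceeds $0.1$. For any function $\Xi$ of the $\zeta$ variables and any $\vartheta\ge0$, the chain rule then gives

$$\frac{\partial\Xi}{\partial\zeta_{k,j,i}}\ge\frac{\vartheta L_j}D\ \text{ for all }i\quad\Longrightarrow\quad\|\nabla_{v_{k,j}}\Xi\|\ge0.3\,\vartheta.\tag{14}$$

*Case 1: some $\omega_k$ lies in $(0,1)$.* Since $\omega_k>0$, block $(k,J)$ is incomplete. Since $\omega_k<1$, one of $c^\pm_{k,J}$ exceeds $0.35$, and its gate $G^\pm_{k,J}$ equals 1. By (13) with $j=J$ and by (14), $\|\nabla_{v_{k,J}}W_k\|\ge0.3$. The choice of $\Gamma$ gives $\|\nabla F\|\ge1$.

*Case 2: every $\omega_l$ is 0 or 1.* Let $k$ be the first index with $\omega_k=1$. Then $\lambda_k=1$, which is its maximum. Hence $\nabla\lambda_k=0$, $\mu_k=0$ and $\nabla\mu_k=0$. All other $\lambda_l$ vanish near $w$. Since $\Psi(a,0)=b(a)$,

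$$\partial_{u_i}\big(Z-V(0,\cdot)\big)=\frac\rho D\,e_{k,i},\qquad\text{so}\qquad\|\nabla_uF\|\ge\sqrt{Q_k}-\frac1{10}.$$

This exceeds $1/10$ if $Q_k>1/20$.

Otherwise $Y_k=1$. In the memory blocks of stage $k$, the gradient of $F$ then equals that of $\Xi=\delta L_0a_{k,0}+\Gamma W_k$. Let $(k,j)$ be the first incomplete block of this stage. One exists because $\omega_k>0$. If $j=0$, then (14) applies with $\vartheta=\delta$. If $j>0$, one gate of block $(k,j-1)$ equals 1, so (13) shows that (14) applies with $\vartheta=\Gamma$.

Thus $\|\nabla F\|\ge0.3\delta$ in all cases. The first claim of the lemma follows from (11). The second follows from (11) and the last bound in (12), once $c_2$ is small enough. ∎

#### Proof of Lemma 3

Choose all signs and phases independently and uniformly. Treat the output as one more query, and split the queries into at most $T$ consecutive *periods* of length $N_1$.

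*Step 1: a truncated interaction.* Say that $w$ *hits* stage $l$ if $Q_l\le1/10$, or if $c^\pm_{l,j}\ge0.3$ for some $j$ and some sign. These are $2J+3$ tests. If $w$ does not hit stage $l$, then $Y_l=G^\pm_{l,j}=0$ and $\omega_l=1$ in a neighborhood of $w$.

Define $h^{(k)}$ by making these substitutions for all $l\ge k$. They force $\lambda_l=0$ for $l>k$. So $h^{(k)}$ depends only on the secrets of stages before $k$, and on the example's type, $z$, $i$ and $\sigma_1,\dots,\sigma_k$.

In the *truncated interaction*, the queries of period $k$ are answered using $h^{(k)}$. Let $\mathcal G$ be the event that, for every $k$, no query of period $k$ hits a stage $l\ge k$. Run the true and truncated interactions with the same secrets, examples and internal randomness. On $\mathcal G$ they coincide, by induction over the queries, and $\omega_T(\hat w)=1$. It suffices to show that $\Pr(\mathcal G)\ge1/2$ in the truncated interaction.

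*Step 2: independent guesses.* Fix $w$. Averaging $(\pm\zeta)_+^4$ over its four phases gives $(\cos^4a+\sin^4a)/4\le1/4$ for some angle $a$. Averaging over a sign gives

$$\mathbb E\,e_{l,i}^2=\theta(\sin u_i/p)^2+b'(\sin u_i/p)^2\cos^2u_i\ge\frac{1-p^2}4\ge\frac15,$$

as one sees by separating the cases $|\sin u_i|\ge p$ and $|\sin u_i|<p$. Also $0\le e_{l,i}^2\le9/4$. By Hoeffding's inequality, each test succeeds with probability at most $e^{-D/300}$.

The truncated interaction through period $k$ is independent of the secrets of stages after $k$. It is also independent of the phases of stage $k$. The total probability that a test of either kind succeeds, over all periods, is therefore at most

$$T^2N_1(2J+3)\,e^{-D/300}.\tag{15}$$

It remains to bound the probability of the event $\mathcal E_k$ that some query in period $k$ has $Q_k\le1/10$.

*Step 3: few informative examples.* Call an example *near* if it has type 1 and $|z|\le4L^2$. For other type 1 examples, (8) is uniform. Put

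$$N_0=\frac{L^2}{1800\,p\eta^2},\qquad\text{so that}\qquad N_1\le\frac{N_0}{4L^2}.$$

We claim that period $k$ queries at most $N_0$ distinct near examples, except with probability at most $e^{-N_0/12}$.

If $L^2\ge1/4$, this holds because $N_1\le N_0$. Otherwise the definition of $L$ gives $M\le N_0/2$, so the buffer at the start of the period supplies at most $N_0/2$ examples. Given the past, each new draw is near with probability at most $8L^2\nu_0\le L^2$. The number of new near examples is therefore dominated by a binomial variable of mean at most $N_0/4$. By Chernoff's bound, it exceeds $N_0/2$ with probability at most $e^{-N_0/12}$.

*Step 4: change of measure.* No answer before period $k$ involves $\sigma_k$. We may therefore draw an example's $\sigma_k$ when it is first queried in that period. Consider two modified experiments, both stopped at the end of the period.

- Under $\mathbb P_0$, every $\sigma_k$ is uniform.
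- Under $\mathbb P_1$, the first $\lfloor N_0\rfloor$ distinct near examples queried in the period use (8), and all others use the uniform law.

By Step 3, $\Pr(\mathcal E_k)\le\mathbb P_1(\mathcal E_k)+e^{-N_0/12}$. Under $\mathbb P_0$ the queries are independent of the signs of stage $k$, so Step 2 gives $\mathbb P_0(\mathcal E_k)\le N_1e^{-D/300}$.

The ratio of (8) to the uniform density has mean 1 and differs from 1 by at most $\rho$. It differs from 1 only on a set of uniform probability at most $3p/L^2$. Its second moment is thus at most $1+3\rho^2p/L^2$, for every $z$, $i$ and secret. Conditioning successively on the past gives

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]\le\exp\Big(\frac{3\rho^2pN_0}{L^2}\Big)=e^{D/600}.$$

By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E_k)\le\sqrt{N_1}\,e^{-D/1200}+e^{-N_0/12}.\tag{16}$$

Conditions (4) and (5) give $T\le\eta^{-2}$, $N_1\le\eta^{-4}$, $J\le\log_2(1/\eta)$ and $N_0\ge\eta^{-2}/1800$. They also give $e^{-D/1200}\le\eta^8$. Hence (15), plus the sum of (16) over $k$, tends to zero uniformly as $\eta\to0$. So $\Pr(\mathcal G)\ge1/2$ for small $\eta$. Averaging over the secrets yields a fixed choice with the required property. ∎

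#### Completion of the proof

On the hard instance, $\Phi(w)=f(1/2,S(0,w))$. The derivative $\partial_2f$ is bounded below by a positive constant on $[0,1]^2$. By Lemmas 2 and 3, every algorithm with fewer than $TN_1$ queries has, for some secrets,

$$\mathbb E\|\nabla\Phi(\hat w)\|\ge c_3\eta,$$

where $c_3>0$ depends only on $C$ and $\pi_\pm$. Fix $C_1>1/c_3$, and choose the parameters as follows.

- For $r=1$, take $D=\lfloor(C_1\epsilon)^{-2}\rfloor$, $\eta=D^{-1/2}$ and $p=1/D$. Then $L_0=\eta=\sqrt p$ and $\rho=1$.
- For $r\ge2$, take $\eta=C_1\epsilon$, $D=\lceil10^4\ln(1/\eta)\rceil$ and $p=(\eta\sqrt D)^{1/(r-1)}$. For small $\epsilon$ we have $p\ge\eta$ and $pD\le1$, and $\rho=p^{r-1}$.

For small $\epsilon$, both choices are admissible and satisfy $C_1\epsilon\le\eta\le2C_1\epsilon$ and $p\asymp p_r$. Lemma 1 verifies the assumptions, and (5) gives

$$TN_1\gtrsim\frac1{p\eta^3L}\gtrsim\mathcal N(\epsilon,p_r,M).$$

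The dimension is $D(1+T(J+1))$, which is polynomial in $1/\epsilon$. ∎

### B. Proof of Theorem 2

Fix a given positive and a class. Write $R$ for the corresponding rank function, and put

$$\bar R(w)=\frac1{2\tau}\int_{-\tau}^\tau R(t,w)\,dt.$$

By (F2), $\|\nabla R(t,w)\|\le\sqrt{2K}$. Since $f$ is smooth on $[0,1]^2$, the gradient of $\Phi$ is $O(1)$-Lipschitz.

Assumption 2(ii) gives $|\bar R-R(0,\cdot)|\le K\tau^{r'}$ everywhere. When $r'=2$, this uses the cancellation of the linear Taylor term. The function $\bar R-R(0,\cdot)+K\tau^{r'}$ is nonnegative and has a $2K$-Lipschitz gradient. Applying (F2) to it yields

$$\|\nabla\bar R(w)-\nabla R(0,w)\|^2\le8K^2\tau^{r'}=8K^2\beta.\tag{17}$$

The function $\bar R$ is the expectation of the ramp $\min\{1,(\Delta+\tau)_+/(2\tau)\}$. This ramp is Lipschitz in $w$, and $\Pr(|\Delta|=\tau)=0$. By dominated convergence, $\mathbb E\hat q=\nabla\bar R$. Since $\|\nabla\Delta\|\le2K$ and $\Pr(|\Delta|<\tau)\le2K\tau$,

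$$\mathbb E\|\hat q\|^2\le2K+\frac{2K^3}{\tau B}\lesssim1.$$

The estimate $\hat g$ lies in $[0,1]^2$, is unbiased, and has variance $O(1/B)$. A Taylor expansion of $\nabla f$ gives

$$\|\mathbb E\nabla f(\hat g)-\nabla f(g_i)\|\lesssim1/B\le\tau\le\sqrt\beta.$$

Given $w_n$ and $i$, the estimates $\hat g$ and $\hat q^\pm$ are independent. Together with (17), this shows that the update direction has a bounded second moment and has bias $O(\sqrt\beta)$ for $\nabla\Phi(w_n)$. Smoothness and Young's inequality now give

$$\mathbb E\Phi(w_{n+1})\le\mathbb E\Phi(w_n)-\frac\beta2\,\mathbb E\|\nabla\Phi(w_n)\|^2+O(\beta^2).$$

Summing over $n$ and using $-1\le\Phi\le0$, we obtain

$$\mathbb E\|\nabla\Phi(\hat w)\|^2\lesssim\frac1{\beta I}+\beta\lesssim\beta.$$

This is at most $\epsilon^2$ when $c$ is small enough, and Jensen's inequality gives the claim. The number of queries is $I(4B+1)=O(\epsilon^{-4-2/r'})$. ∎

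### C. Proof of Theorem 3

Take an admissible instance with $r=1$ and $\tau\le c_2p$. By (3), its surrogate rank against $P_-$ is $S_\tau(w)=\int S(\tau a,w)\,d\ell(a)$. Its surrogate rank against $P_+$ does not depend on $w$.

The measure $d\ell$ is a probability measure on $[-1,1]$. Lemma 2 therefore gives $\|\nabla S_\tau(w)\|\ge c_1\eta$ whenever $\omega_T(w)=1$. By Lemma 3, every algorithm with fewer than $TN_1$ queries has $\mathbb E\|\nabla\Phi_\tau(\hat w)\|\ge c_4\eta$ for some secrets, where $c_4>0$ depends only on $C$ and $\pi_\pm$.

Choose $\eta=C_2\epsilon$ with $C_2>1/c_4$. Put

$$c_5=\min\{c_2,C_2^{-2}\},\qquad D=\lfloor c_5/\tau\rfloor,\qquad p=1/D.$$

If $\tau\le c/\ln(1/\epsilon)$ with $c$ small enough, then $D\ge10^4\ln(1/\eta)$ and $p\asymp\tau$. Since $p\ge\tau/c_5$ and $\tau\ge\epsilon^2$, we have $\tau\le c_2p$ and $p\ge\eta^2$. Hence $L_0=\sqrt p\ge\eta$ and $\rho=\eta/\sqrt p\le1$, so the parameters are admissible.

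Lemma 1 verifies the assumptions, and (5) gives $TN_1\gtrsim\mathcal N(\epsilon,\tau,M)$. ∎
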